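# Slow Convergence of Farthest Half-space Algorithms on Nonmonotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial algorithms of Tuyen, Manh and Dinh project onto the farthest of all half-spaces generated so far, and converge whenever a Minty solution exists. We ask how fast they converge on affine problems, where the classical error bound is automatic. For one linear complementarity problem in $\mathbb R^6$, with zero inertia and any sufficiently small step size, there is no rate at all: given $\rho_k\to0$, some starting point yields $\|x^k-x^*\|\ge\rho_k$ for infinitely many $k$. For one problem in $\mathbb R^3$, with a positive inertial parameter and the largest admissible inertia, the worst-case number of iterations needed to reach a residual below $\varepsilon$ from the unit cube has exact order $\varepsilon^{-2}$. From the starting points that attain this order, discarding the old half-spaces gives an exact solution in $O(\varepsilon^{-1})$ iterations.

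*2020 Mathematics Subject Classification.* 47J20, 49J40, 90C33.

*Key words and phrases.* affine variational inequality, Minty solution, inertial algorithm, error bound, slow convergence.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous. The problem VIP$(C,F)$ and its Minty counterpart have the solution sets

$$S=\{x\in C:\langle F(x),y-x\rangle\ge0,\ \forall y\in C\},\qquad S_M=\{x\in C:\langle F(y),y-x\rangle\ge0,\ \forall y\in C\}.$$

One has $S_M\subset S$, with equality for pseudomonotone $F$. We call the problem *affine* if $F$ is affine and $C$ is a polyhedron.

Affine problems satisfy the error bound of Robinson [7] and Luo and Tseng [6]: when the natural residual is small, it controls the distance to $S$. For solvable monotone affine problems, this gives linear convergence of the extragradient method and of related projection methods [8, 9]. Similarly, convergent orbits of nonexpansive piecewise affine maps converge linearly [5].

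Without monotonicity, Ye and He [13] obtained convergence from the assumption $S_M\ne\emptyset$ by projecting onto the intersection of $C$ with all previous half-spaces. Ye [12] showed that it is enough to project onto the farthest one, and proved a linear rate under an additional hypothesis of error bound type. Tuyen, Manh and Dinh [10] added inertia. Their three algorithms have the following common form.

**Algorithm TMD.** Choose $x^0,x^1\in C$, $\theta\in[0,1)$ and a positive summable sequence $\{\mu_k\}$. For $k\ge1$ do the following.

*Step 1.* Set $w^k=x^k+\theta_k(x^k-x^{k-1})$, where

$$0\le\theta_k\le\bar\theta_k:=\min\{\theta,\ \mu_k/\|x^k-x^{k-1}\|\}\qquad(\mu_k/0:=\infty).$$

*Step 2.* With a step size $\lambda_k$, set

$$z^k=P_C(w^k-\lambda_kF(w^k)),\qquad v^k=w^k-z^k-\lambda_k(F(w^k)-F(z^k)),$$

and $T_k=\{x:\langle v^k,x-z^k\rangle\le0\}$.

*Step 3.* Take $j_k\in\operatorname{argmax}_{1\le j\le k}d(w^k,T_j)$ and set $x^{k+1}=P_{T_{j_k}}(w^k)$.

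In [10, Algorithm 3], $\lambda_k=\alpha\in(0,1/L)$, where $L$ is a Lipschitz constant of $F$. In [10, Algorithms 1 and 2], a first trial step $\alpha>0$ is reduced by a fixed factor until, respectively,

$$\lambda_k\langle F(w^k)-F(z^k),w^k-z^k\rangle\le\delta\|w^k-z^k\|^2\quad\text{or}\quad\lambda_k\|F(w^k)-F(z^k)\|\le\delta\|w^k-z^k\|,$$

where $\delta\in(0,1)$.

No rate is given in [10], but the affine test problem there is solved quickly. Since the stored half-spaces restore convergence in the absence of monotonicity, it is natural to ask whether they also restore the linear rate on affine problems. We show that they do not, and that they can slow the method down.

- Theorem 3.3 gives one affine problem in $\mathbb R^6$ on which the algorithm, with $\theta_k=0$ and any small step size, admits no convergence rate, even if the constants may depend on the starting point. This problem has a Minty solution and a global error bound.
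- Theorem 4.1 gives one affine problem in $\mathbb R^3$ on which the algorithm, with $\theta>0$ and $\theta_k=\bar\theta_k$, needs order $\varepsilon^{-2}$ iterations from suitable starting points. With $j_k=k$, the same starting points need only $O(\varepsilon^{-1})$.

The order $\varepsilon^{-2}$ is the usual guarantee for extragradient-type methods on general Lipschitz problems with a Minty solution [2]. To our knowledge, neither of the two phenomena above has been shown before for a fixed affine problem. Both concern the algorithms and not the difficulty of the problems, since an ellipsoid method solves bounded Lipschitz problems with a Minty solution in time polynomial in $n$ and $\log(1/\varepsilon)$ [1]. The notion of slowness in Theorem 3.3 corresponds to the almost arbitrarily slow convergence of linear operators in [3].

Section 2 collects the tools and the standard upper bounds. Section 3 treats the problem in $\mathbb R^6$, and Section 4 the problem in $\mathbb R^3$.

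## 2. Preliminaries

Put $r(x,\lambda)=x-P_C(x-\lambda F(x))$ and $r(x)=r(x,1)$. By [10, (2.2)],

$$\min\{1,\lambda\}\|r(x)\|\le\|r(x,\lambda)\|\le\max\{1,\lambda\}\|r(x)\|.\tag{2.1}$$

**Lemma 2.1.** [10, Section 3] *Let $S_M\ne\emptyset$. Then $\{x^k\}$ converges to some $x^*\in S$, and every $T_k$ contains $S_M\cup\{x^*\}$. Moreover, $\langle v^k,w^k-z^k\rangle\ge(1-\delta)\|w^k-z^k\|^2$, where $\delta=\alpha L$ for the constant step size.*

**Lemma 2.2.** [6, 7] *For an affine problem with $S\ne\emptyset$, there are $c_E,\varepsilon_E>0$ such that $d(x,S)\le c_E\|r(x)\|$ whenever $\|r(x)\|\le\varepsilon_E$.*

**Lemma 2.3.** [11] *A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

The next estimates follow from standard arguments (compare [2, 9]). We record them for comparison with the lower bounds.

**Lemma 2.4.** *Let $F$ be $L$-Lipschitz and $S_M\ne\emptyset$.*

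(a) *There is $\chi>0$, depending only on $L$ and the step size rule, such that*

$$\sum_{k\ge1}\|r(w^k)\|^2\le\chi^{-2}\Big(d(x^1,S_M)+\sum_{k\ge1}\mu_k\Big)^2.$$

*In particular, $\|r(w^k)\|<\varepsilon$ for some $k=O(\varepsilon^{-2})$.*

(b) *Suppose that the problem is affine and $\theta_k=0$ for all $k$. If $S=S_M$, or if $x^*$ is isolated in $S$, then $x^k\to x^*$ R-linearly.*

*Proof.* Both linesearches accept any trial step not exceeding $\delta/L$, so $\lambda_k$ is bounded away from zero. Lemma 2.1 and (2.1) give

$$d(w^k,T_{j_k})\ge d(w^k,T_k)\ge\frac{1-\delta}{1+\alpha L}\|w^k-z^k\|\ge\chi\|r(w^k)\|.$$

Hence, for every $\bar x\in\bigcap_jT_j$,

$$\|x^{k+1}-\bar x\|^2\le\|w^k-\bar x\|^2-\chi^2\|r(w^k)\|^2.\tag{2.2}$$

With $E_k=\|x^k-\bar x\|+\sum_{j\ge k}\mu_j$, this implies $E_k^2-E_{k+1}^2\ge\chi^2\|r(w^k)\|^2$. Summation proves (a).

In (b), for large $k$ the point of $S$ nearest to $x^k$ belongs to $\bigcap_jT_j$. By (2.2) and Lemma 2.2, $d(x^k,S)$ eventually decreases geometrically, and $\|x^k-x^*\|\le2d(x^k,S)$. ∎

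## 3. An affine problem with no convergence rate

Throughout this section, $0<\alpha\le1/100$, $C=\mathbb R^6_+$, and

$$F(x)=Mx=(x_2+x_3,\ x_2+x_3,\ x_4+x_5,\ x_4+x_5,\ x_6+x_1,\ x_6+x_1).\tag{3.1}$$

Here $\|M\|=2$. Since $M$ has nonnegative entries, $0\in S_M$. The set $S$ consists of the nonnegative $x_1$-, $x_3$- and $x_5$-axes. By homogeneity, the bound of Lemma 2.2 holds on all of $\mathbb R^6$. The matrix $M$ commutes with the shift

$$Rx=(x_3,x_4,x_5,x_6,x_1,x_2).$$

Our trajectories pass along the three axes in turn. Each passage leaves a small remainder, which determines the speed two passages later. The construction is modelled on the Euclidean algorithm for a Liouville number. The passages are joined by a fixed point argument of the kind used for shadowing near heteroclinic cycles.

Put $N=I-\alpha M$ and use the variable $y=Nx$. For a step of size $\alpha$ from $x$, the point $z$ is the positive part of $y$, and

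$$v=v(y)=y-z+\alpha Mz,\qquad x-z=N^{-1}v.$$

If $v\ne0$, projection onto the newest half-space sends $x$ to $x-\gamma v$. It therefore sends $y$ to

$$G(y)=y-\gamma Nv,\qquad\gamma=\gamma(v):=\frac{\langle v,N^{-1}v\rangle}{\|v\|^2}.$$

The map $G$ is positively homogeneous, commutes with $R$, and is continuous where $v\ne0$. The Neumann series gives

$$\|N^{-1}v-v\|\le3\alpha\|v\|,\qquad|\gamma-1|\le3\alpha.\tag{3.2}$$

Write $Mv=(\sigma_1,\sigma_1,\sigma_2,\sigma_2,\sigma_3,\sigma_3)$ and $\kappa=\alpha/(1-\alpha)$. Then $N^{-1}v-v=(t_1,t_1,t_2,t_2,t_3,t_3)$, where $t_i=\alpha(\sigma_i+t_i+t_{i+1})$ and indices are taken modulo 3. Thus

$$t_i=\frac{\kappa(\sigma_i+\kappa\sigma_{i+1}+\kappa^2\sigma_{i+2})}{1-\kappa^3}.\tag{3.3}$$

We use the linear coordinates

$$s=y_1,\quad c=y_3-y_4,\quad u=\alpha y_4,\quad f=y_2+\alpha y_3,\quad g=y_6+\alpha y_1,\quad q=y_5-y_6.$$

Under the sign conditions

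$$y_1,y_3,y_4\ge0,\qquad y_2,y_5,y_6\le0,\tag{3.4}$$

we have $z=(y_1,0,y_3,y_4,0,0)$, and $v(y)$ equals

$$\widehat v(y):=(\alpha c+u,\ f,\ u,\ u,\ g+q,\ g).$$

Define $\widehat G(y)=y-\gamma(\widehat v)N\widehat v$ whenever $\widehat v\ne0$, whether or not (3.4) holds. In coordinates, with $\sigma_1=u+f$ and $\sigma_2=u+g+q$, this map reads

$$\begin{aligned}
s^+&=s-\gamma(\alpha c+u-\alpha\sigma_1),&\qquad c^+&=c,\\
u^+&=u-\gamma\alpha(u-\alpha\sigma_2),& q^+&=(1-\gamma)q,\\
f^+&=(1-\gamma(1-\alpha))f+\gamma\alpha^2\sigma_2,& g^+&=(1-\gamma(1-\alpha))g+\gamma\alpha^2\sigma_1.
\end{aligned}\tag{3.5}$$

The first lemma describes the motion along an axis.

**Lemma 3.1.** *Let $K=\{y:c\ge0,\ u>0,\ \max(|f|,|g|,|q|)\le u/10\}$. For $y\in K$ and $v=\widehat v(y)$, the following hold.*

(a) *$\widehat G(y)\in K$ and $(1-2\alpha)u\le u^+\le(1-\alpha/2)u$.*

(b) *$\gamma>1$ and $s-s^+\ge\alpha c+u/2$.*

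(c) *$\|v\|\le2v_1$, $\|(v_2,\dots,v_6)\|\le2u$ and $|v_5|\le\|v\|/5$. Also, $\langle v,\widehat v(y')\rangle>0$ for all $y'\in K$.*

*Proof.* (a) We have $\sigma_1\in[0.9u,1.1u]$ and $\sigma_2\in[0.8u,1.2u]$. The bounds on $u^+$ follow from (3.2) and (3.5). Since $|1-\gamma(1-\alpha)|\le4\alpha$, each of $|f^+|,|g^+|,|q^+|$ is at most $0.4\alpha u+2\alpha^2u\le u^+/10$.

(b) All $\sigma_i$ lie in $(0,1.2v_1]$. By (3.3), all $t_i$ are positive, $t_1\ge0.9\kappa u$, and $t_3\le2\kappa v_1$. Therefore

$$(\gamma-1)\|v\|^2=t_1(v_1+f)+2t_2u+t_3(2g+q)\ge(0.81-0.6)\kappa uv_1>0.$$

The estimate for $s-s^+$ now follows from (3.5).

(c) Use $v_1\ge u=v_3=v_4$, $|v_5|\le u/5$ and $v_2^2+v_5^2+v_6^2\le0.06u^2$. ∎

The second lemma describes the turn onto a new axis.

**Lemma 3.2.** *The point $p=(1,0,\alpha^2,\alpha^2,-\alpha,-\alpha)$ has a neighbourhood $U$ such that the following hold for every $y\in U$ with $c(y)\ge0$, where $v=v(y)$.*

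(a) *$N^{-1}y\in C$ and $\|N^{-1}y\|\le2$.*

(b) *$\gamma>1$, $\|v\|\ge\alpha^3$, $|v_5|\le\|v\|/5$, $z_5=0$ and $\langle v,z\rangle\ge\|v\|/2$. Also, $\langle v,\widehat v(y')\rangle>0$ for all $y'\in K$.*

(c) *$G(y)\in K$, $u(G(y))\le2\alpha^3$ and $0.9\le s(G(y))\le1.1$.*

(d) *$c(G(y))=c(y)$ and $q(G(y))=(1-\gamma)q(y)$.*

*Proof.* With $D=\alpha/(1-\kappa^3)$, direct multiplication shows that

$$N^{-1}p=(1+\kappa^2D,\ \kappa^2D,\ \kappa D,\ \kappa D,\ \kappa^3D,\ \kappa^3D).$$

This vector has positive entries and norm less than 2, which gives (a).

At $p$ we have $z=(1,0,\alpha^2,\alpha^2,0,0)$ and $v=\alpha^3(1,1,1,1,0,0)$. Hence $\langle v,z\rangle>\|v\|/2$, and $\gamma>1$ by (3.3). By Lemma 3.1(c),

$$\langle v(p),\widehat v(y')\rangle\ge\alpha^3\widehat v_1(y')\ge\tfrac12\alpha^3\|\widehat v(y')\|,\qquad y'\in K.$$

So (b) follows by continuity, with $U$ small enough that also $\|v(y)-v(p)\|\le\alpha^3/4$.

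Near $p$ we have $y_3,y_4>0$ and $y_5,y_6<0$. Thus $v_3=v_4$ and $v_5-v_6=q(y)$. Since $N$ preserves the difference within each pair of coordinates, (d) follows.

Finally, $p$ satisfies (3.4) and has coordinates $(s,c,u,f,g,q)=(1,0,\alpha^3,\alpha^3,0,0)$. By (3.5), the point $G(p)$ satisfies

$$0.99<s<1,\qquad0.98\alpha^3\le u\le\alpha^3,\qquad|f|,|g|\le5\alpha^4<u/10,\qquad q=0.$$

Continuity of $G$, together with (d), gives (c). ∎

**Theorem 3.3.** *Apply Algorithm TMD to (3.1) with $\theta_k=0$ for all $k$ and $0<\alpha\le1/100$. If a linesearch is used, assume also $2\alpha\le\delta$. For every positive sequence $\rho_k\to0$, there is $x^1\in C$ with $\|x^1\|\le2$ such that $x^k\to0$ and, for infinitely many $k$,*

$$\|x^k\|\ge\rho_k\qquad\text{and}\qquad\min_{1\le l\le k}\|r(x^l)\|\ge\frac{\rho_k}{k}.$$

*Along this sequence, $j_k=k$ is the only possible choice in Step 3.*

*Proof.* Under these assumptions $\lambda_k=\alpha$ for all $k$. The proof has five steps.

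**Step (i). One passage.** For $\omega=(a,b,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^3$, let $Y(\omega)=Ry'$, where $y'$ is determined by

$$c(y')=1,\qquad(u,f,g)(y')=\xi,\qquad q(y')=a,\qquad y_1'-y_2'=b.\tag{3.6}$$

This is well defined because

$$y_1-y_2=s+\alpha c+u-f.\tag{3.7}$$

The map $Y$ is affine, $Y(0)=p$, $c(Y(\omega))=a$ and $q(Y(\omega))=b$. Fix $0<\eta\le\alpha^5/16$ with $Y([-\eta,\eta]^5)\subset U$. For even $m\ge2/(\alpha\eta)$, put

$$\Omega(m)=\Big[\frac1{2\alpha m},\frac2{\alpha m}\Big]\times[0,\eta]\times[-\eta,\eta]^3.$$

For $\omega\in\Omega(m)$, define a *passage* by

$$y^{(0)}=Y(\omega),\qquad y^{(1)}=G(y^{(0)}),\qquad y^{(j+1)}=\widehat G(y^{(j)})\quad(1\le j<m).$$

We write $s_j,u_j,f_j,g_j,\gamma_j$ for the corresponding quantities at $y^{(j)}$. By Lemmas 3.1 and 3.2, for $1\le j\le m$,

$$y^{(j)}\in K,\qquad c(y^{(j)})=a,\qquad u_j\le2\alpha^3(1-\alpha/2)^{j-1}.\tag{3.8}$$

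Moreover,

$$q(y^{(m)})=\Pi b,\qquad y_1^{(m)}-y_2^{(m)}=A-aB,$$

where

$$\Pi=\prod_{j=0}^{m-1}(1-\gamma_j),\qquad B=\alpha\Big(\sum_{j=1}^{m-1}\gamma_j-1\Big),$$

$$A=s_1-\sum_{j=1}^{m-1}\gamma_j\big(u_j-\alpha(u_j+f_j)\big)+u_m-f_m.$$

These are continuous functions of $\omega$. All $\gamma_j$ exceed 1 and $m$ is even, so

$$\pi(m):=\min_{\Omega(m)}\Pi>0.$$

From $\sum_{j\ge1}u_j\le4\alpha^2$ we get $A\in[0.8,1.2]$. For $b'\in[0,\eta]$ we have $\alpha(m-2)\le B+b'\le1.03\alpha m$. Hence

$$\frac{A}{B+b'}\in\Big[\frac1{2\alpha m},\frac2{\alpha m}\Big].\tag{3.9}$$

There is $m_*\ge2/(\alpha\eta)$ such that, for even $m\ge m_*$ and all $\omega\in\Omega(m)$,

$$u_j\le\eta a\quad\text{for }m-1-8/\alpha\le j\le m,\qquad\gamma_{m-1}\ge1+\alpha^3.\tag{3.10}$$

Indeed, in this range $u_j$ is exponentially small in $m$ by (3.8), whereas $a\ge1/(2\alpha m)$. It follows also that $\widehat v(y^{(m-1)})/(\alpha a)\to(1,0,\dots,0)$ uniformly as $m\to\infty$. By (3.3), $\gamma_{m-1}$ then tends uniformly to $1+\kappa^3/(1-\kappa^3)>1+\alpha^3$.

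**Step (ii). Joining the passages.** Choose even integers $m_i\ge m_*$ successively, so large that

$$\frac2{\alpha m_i}\le\pi(m_{i-1})\quad(i\ge2),\qquad\rho_k\le\frac16\prod_{l<i}\frac1{2\alpha m_l}\quad\text{for all }k\ge m_i/2.\tag{3.11}$$

For $(\omega_i)=(a_i,b_i,\xi_i)\in\prod_{i\ge1}\Omega(m_i)$, let $y^{(i,j)},A_i,B_i,\Pi_i$ refer to the passage defined by $\omega_i$. Set

$$a_i'=\frac{A_i}{B_i+b_{i+1}},\qquad b_i'=\frac{a_ia_{i+1}}{\Pi_i},\qquad\xi_1'=0,\qquad\xi_{i+1}'=\frac{(u,f,g)(y^{(i,m_i)})}{a_i}.$$

By (3.9), (3.10) and (3.11), this defines a self-map of $\prod_i\Omega(m_i)$. It is continuous in the product topology, since each component depends continuously on finitely many variables. Lemma 2.3 provides a fixed point, which we use from now on. Comparison with (3.6) gives

$$Ry^{(i,m_i)}=a_iY(\omega_{i+1})=a_iy^{(i+1,0)}.\tag{3.12}$$

**Step (iii). The passages are orbits of $G$.** Fix $i$ and omit it from the notation. By (3.7) and (3.12),

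$$s_m=ab_{i+1}-\alpha a-u_m+f_m\ge-\alpha a-1.1u_m.$$

By (3.5) and (3.10),

$$s_{m-1}\ge s_m+(1+\alpha^3)\alpha a\ge\frac{\alpha^4a}2\ge\frac{u_{m-1}}{5\alpha}.$$

Lemma 3.1 shows that both $s_j$ and $s_j-u_j/(5\alpha)$ decrease for $j\ge1$. Therefore

$$s_j\ge\frac{\alpha^4a}2,\qquad\alpha s_j\ge\frac{u_j}5\qquad(1\le j<m).\tag{3.13}$$

Since $y_2=f-u-\alpha c$, $y_5=g+q-\alpha s$ and $y_6=g-\alpha s$, the sign conditions (3.4) hold at these points. So $\widehat G=G$ there.

Put $k_1=1$, $k_{i+1}=k_i+m_i$, $\Lambda_i=a_1\cdots a_{i-1}$ (with $\Lambda_1=1$), and

$$x^{k_i+j}=\Lambda_iR^{1-i}N^{-1}y^{(i,j)},\qquad0\le j<m_i.$$

By (3.12), this sequence satisfies $x^{k+1}=P_{T_k}(x^k)$ for all $k$. Lemma 3.2(a) gives $x^1\in C$ and $\|x^{k_i}\|\le2\Lambda_i$. Since $0\in T_k$, the norms $\|x^k\|$ are nonincreasing. As $a_i\le\eta<1$, we obtain $x^k\to0$.

**Step (iv). The newest half-space is the farthest.** We have $d(x^k,T_k)=\gamma(v^k)\|v^k\|>\|v^k\|>0$. It therefore suffices to prove

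$$d(x^k,T_l)\le\|v^k\|\qquad(l<k).\tag{3.14}$$

Suppose first that $l$ and $k$ belong to the same passage. The normals in one passage have positive inner products, by Lemmas 3.1(c) and 3.2(b). As $x^{l+1}$ lies on the boundary of $T_l$,

$$\langle v^l,x^k-z^l\rangle=-\sum_{l<h<k}\gamma(v^h)\langle v^l,v^h\rangle\le0.$$

Thus $x^k\in T_l$.

Now let $l=k_i+j$ with $0\le j<m_i$, and let $k\ge k_{i+1}$. Apply the similarity $\Lambda_i^{-1}R^{i-1}$ to all points, normals and half-spaces, and write $a=a_i$, $m=m_i$. Then $\|x^k\|\le2a$. If $j=0$, Lemma 3.2(b) shows that $T_l$ contains the ball of radius $1/2$ about the origin, so $x^k\in T_l$.

Let $j\ge1$ and $v=v^l$. We claim that

$$4u_ja\le v_1s_j/2.$$

If $s_j\ge8a$, this follows from $v_1\ge u_j$. If $s_j<8a$, then $m-1-j<8/\alpha$, because $s$ decreases by at least $\alpha a$ per step and $s_{m-1}>0$. In that case (3.10) and (3.13) give $4u_ja\le\alpha^5a^2/4\le v_1s_j/2$. This proves the claim.

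Since $\langle v,z^l\rangle\ge v_1s_j$, Lemma 3.1(c) and the claim yield

$$\langle v,x^k-z^l\rangle\le v_1x_1^k+4u_ja-v_1s_j\le v_1(x_1^k-s_j/2).$$

Consequently,

$$d(x^k,T_l)\le\max\{0,\ x_1^k-\alpha^4a/4\}.$$

For $k\ge k_{i+2}$ the right side is zero, because $\|x^k\|\le2aa_{i+1}\le2\eta a$. For $k_{i+1}\le k<k_{i+2}$, the present first coordinate is the fifth coordinate of passage $i+1$. Hence $z_1^k=0$ and $|v_1^k|\le\|v^k\|/5$. By (3.2),

$$|x_1^k|=|(N^{-1}v^k)_1|\le(1/5+3\alpha)\|v^k\|.$$

This proves (3.14). Thus $\{x^k\}$ is the sequence generated by Algorithm TMD, and $j_k=k$ is forced.

**Step (v). The lower bounds.** Take $k=k_i+m_i/2$. By Lemma 3.1(b) and (3.13),

$$s(y^{(i,m_i/2)})\ge(m_i/2-1)\alpha a_i\ge1/5.$$

Since $\|N\|\le1.02$, we get $\|x^k\|\ge\Lambda_i/6\ge\rho_k$ from (3.11).

In passage $h\le i$, every normal has length at least $\alpha a_h\Lambda_h=\alpha\Lambda_{h+1}\ge\alpha\Lambda_{i+1}$. Also, by (2.1) and $\gamma(v^l)>1$, we have $\|r(x^l)\|\ge\|x^l-z^l\|\ge\|v^l\|$. Therefore

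$$\min_{1\le l\le k}\|r(x^l)\|\ge\alpha a_i\Lambda_i\ge\frac{\Lambda_i}{2m_i}\ge\frac{\Lambda_i}{4k}\ge\frac{\rho_k}k.$$

This holds for every $i$, which completes the proof. ∎

**Remark 3.4.** (a) The constant-step iteration depends only on the product $\alpha F$. Hence, for arbitrary $\alpha>0$ and $\delta\in(0,1)$, the theorem applies to a sufficiently small positive multiple of (3.1). It also holds with $C=[0,3]^6$, since $\|Nx^k\|<3$ for all $k$.

(b) The theorem covers Ye's constant-step algorithm [12]. Since $j_k=k$, it also covers the classical projection and contraction iteration with relaxation factor one (see [4, 8]). For all these methods, $S_M\ne\emptyset$ and a global error bound relative to $S$ do not by themselves imply any rate for the iterates. In particular, the additional hypothesis on $S$ in Lemma 2.4(b) cannot be dropped.

## 4. An example in which the stored half-spaces cause the delay

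We now take the largest admissible inertia. Consider

$$C=\mathbb R^3_+,\qquad F(x)=(x_3,\,1,\,0).\tag{4.1}$$

Since $\langle F(x),x\rangle=x_1x_3+x_2\ge0$ on $C$, we have $0\in S_M$.

It is classical that alternating projections between two nearly parallel lines are slow. Here inertia creates two such lines in the first two iterations, and Step 3 then keeps selecting them.

**Theorem 4.1.** *Fix $\theta\in(0,1)$, a positive summable sequence $\{\mu_k\}$, and any of the three step size rules with any admissible parameters. Let $\theta_k=\bar\theta_k$. There are $c_0,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, some $x^0,x^1\in[0,1]^3$ have the following properties for problem (4.1).*

(a) *Algorithm TMD gives*

$$\min\{\|r(x^k)\|,\|r(w^k)\|,\|r(z^k)\|\}\ge\varepsilon\qquad\text{for }1\le k\le c_0\varepsilon^{-2}.$$

(b) *If Step 3 is replaced by the choice $j_k=k$, then $x^k\in S$ for some*

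$$k\le2+\frac{1+\sum_j\mu_j}{\alpha\varepsilon}.$$

*Proof.* Put

$$\ell=\tfrac12\min\{1,\mu_1,\mu_2,\mu_3,\mu_4\},\qquad b=\frac{\theta^3\ell}2,\qquad H=\min\{\alpha,b/3\},\qquad Q=\frac4{\theta H}.$$

Take $x^0=(1-\ell,H,\varepsilon)$ and $x^1=(1,H,\varepsilon)$, and write $\tau=\alpha\varepsilon$. Throughout, $\varepsilon$ is sufficiently small, and the constants in $O(\cdot)$ are independent of $\varepsilon$ and $k$.

All generated points lie in the plane $x_3=\varepsilon$, on which $F$ is constant. Hence $\lambda_k=\alpha$, $v^k=w^k-z^k$ and $P_{T_k}(w^k)=z^k$. We omit the third coordinate and write $w^k=(s_k,h_k)$. Whenever $s_k\ge\tau$ and $h_k\le\alpha$,

$$z^k=(s_k-\tau,0),\qquad T_k=\{(s,h):\tau(s-s_k+\tau)+h_kh\le0\}.\tag{4.2}$$

These conditions hold at every point considered in Steps (i)–(iv). The computations below also give $\|x^k-x^{k-1}\|\le2\ell\le\mu_k$ for $k\le4$, so $\theta_k=\theta$ for these $k$.

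**Step (i). The first two iterations.** We have $w^1=(1+\theta\ell,H)$ and $x^2=z^1$. Next,

$$s_2=s_1+\theta^2\ell+O(\tau),\qquad h_2=-\theta H.$$

By (4.2), $w^2\in T_1$. Thus $j_2=2$, $x^3=z^2$, and

$$s_3=s_2+2b+O(\tau),\qquad h_3=0.$$

In particular, $T_3=\{(s,h):s\le s_3-\tau\}$.

**Step (ii). A rectangle in which $T_1$ or $T_2$ is selected.** Let

$$W=[s_2+b,\,4]\times[-6Q\tau,\,6Q\tau].$$

Suppose that $k\ge3$, that $w^k\in W$, and that $s_k\le s_j$ for $3\le j\le k$. We show that

$$j_k\in\{1,2\},\qquad0\le s_k-x_1^{k+1}\le2Q^2\tau^2,\qquad|x_2^{k+1}|\le Q\tau.\tag{4.3}$$

For $3\le j\le k$, formula (4.2) gives $z^k\in T_j$. Hence $d(w^k,T_j)\le|h_k|+\tau$. For $j=1,2$, the signed distance from $w^k$ to the boundary of $T_j$ is

$$\Big(1+\frac{\tau^2}{h_j^2}\Big)^{-1/2}\Big(\frac{\tau(s_k-s_j+\tau)}{|h_j|}+h_k\operatorname{sgn}h_j\Big).$$

The first term in the last bracket lies in $[3\tau,Q\tau]$. Since $h_1$ and $h_2$ have opposite signs and $h_k=O(\tau)$, the larger of the two distances lies between $|h_k|+2\tau$ and $7Q\tau$. So $j_k\in\{1,2\}$.

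The outer unit normals of $T_1$ and $T_2$ have first component in $(0,Q\tau/4]$, which gives the second assertion of (4.3). The third holds because $x^{k+1}$ lies on the boundary of $T_1$ or $T_2$ and has first coordinate in $[1,4]$.

**Step (iii). The third and fourth iterations.** Step (ii) applies with $k=3$. It follows that

$$x_1^4=s_3-O(\tau^2),\qquad s_4=s_3+\theta^4\ell+O(\tau),\qquad|h_4|\le2Q\tau.$$

The distance from $w^4$ to $T_3$ is $\theta^4\ell+O(\tau)$, whereas its distances to $T_1,T_2,T_4$ are $O(\tau)$. Therefore $x^5=(s_3-\tau,h_4)$. With $\beta_k=x_1^{k-1}-x_1^k$, we obtain $0\le\beta_5\le\tau$.

**Step (iv). Proof of (a).** We prove (4.3) by induction for

$$5\le k\le\frac{(1-\theta)b}{8Q^2\tau^2}.$$

Assume it for the indices $5,\dots,k-1$. Then

$$0\le\beta_j\le\theta\beta_{j-1}+2Q^2\tau^2\qquad(6\le j\le k),$$

and $s_k\le\dots\le s_5<s_3<s_4$. Also, $|x_2^j|\le2Q\tau$ for $4\le j\le k$, so $|h_k|\le6Q\tau$. Summing the bounds on $\beta_j$ gives

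$$s_k\ge x_1^4-2\sum_{j=5}^k\beta_j\ge s_2+2b-O(\tau)-\frac{4Q^2k\tau^2}{1-\theta}\ge s_2+b.$$

Thus $w^k\in W$, and Step (ii) completes the induction.

Up to this index, the first coordinates of $x^k,w^k,z^k$ are at least $1/2$. At each of these points the first component of the residual therefore equals $\varepsilon$. This proves (a) with $c_0=(1-\theta)b/(8Q^2\alpha^2)$.

**Step (v). Proof of (b).** With $j_k=k$ we have $x^{k+1}=z^k$. Hence $x_2^k=0$ for $k\ge2$, and

$$x_1^{k+1}\le\max\{0,\ x_1^k+\mu_k-\tau\}.$$

The first coordinate therefore vanishes at some index $k\le2+(1+\sum_j\mu_j)/\tau$. At that index, $x^k=(0,0,\varepsilon)\in S$. ∎

**Remark 4.2.** By Lemma 2.4(a) and Theorem 4.1(a), the worst-case number of iterations needed to reach $\|r(w^k)\|<\varepsilon$ on (4.1), over $x^0,x^1\in[0,1]^3$, has exact order $\varepsilon^{-2}$. So, for $\theta>0$ and $\theta_k=\bar\theta_k$, a single affine problem already attains the order of the general Lipschitz bound.

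**Conclusion.** A Minty solution makes the farthest half-space algorithms converge, but it does not give them the linear rate known for monotone affine problems. With zero inertia and small steps, no rate for the iterates holds on a fixed problem in $\mathbb R^6$. With the largest admissible positive inertia, the stored half-spaces raise the iteration count on a fixed problem in $\mathbb R^3$ from $O(\varepsilon^{-1})$ to order $\varepsilon^{-2}$. Both results use specially chosen starting points. We have not determined the behaviour for almost every starting point, or whether the order $\varepsilon^{-2}$ occurs on a fixed affine problem without inertia.
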